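\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\ol{\overline}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cP{\mathcal{P}}
\title{\bf The Memory Needed for One-pass Estimation with Unshuffled Survival Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent fits the accelerated failure time model at the root-$N$ rate with logarithmic memory when the $N$ censored records arrive in random order. The order of survival records, however, often depends on their outcomes. We determine the cost of this dependence, allowing covariate-dependent censoring and assuming Lipschitz error and censoring densities, bounded covariates with a bounded density, and nondegeneracy and tail conditions. For a fixed number $p\ge19$ of covariates, $N^{1-4/(p+1)}$ bits are necessary and sufficient, up to logarithmic factors, for a one-pass estimator to be root-$N$ consistent uniformly over laws and arrival orders. A multilevel summary of that size is asymptotically equivalent to the full-data Gehan estimator. When $p$ lies between $\log N$ and a power of $\log N$, the minimax error with $S\le N$ bits is $S^{-1/2}$ up to logarithmic factors, so keeping a random subsample is optimal. This remains true in the real-time order of a closed cohort, where deaths and announced withdrawals are reported as they occur and the other censored records come last. With $\exp(\sqrt{\log N})$ covariates it holds, up to factors $N^{o(1)}$, even for exponential regression, so the lower bound also applies to the Cox model.
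\end{abstract}

\section{Introduction}

Linear regression can be fitted to a data set of any length from $O(p^2)$ running sums, whatever the order of the records. It is natural to want the same for censored outcomes. Let $T$ and $C$ be failure and censoring times that are independent given a $p$-vector $X$. A record is $Z=(Y,\delta,X)$, with $Y=\log(T\wedge C)$ and $\delta=I(T\le C)$, and there are $N$ independent records with law $P$. The accelerated failure time model is
\begin{equation}\label{aft}
\log T=X^T\beta_0+\epsilon,
\end{equation}
where $\epsilon$ is independent of $X$ and has an unknown distribution. With $e_i(\beta)=Y_i-X_i^T\beta$, the Gehan estimator $\wt\beta_N$ minimizes the convex function
\begin{equation}\label{gehan}
L_N(\beta)=N^{-2}\sum_{i=1}^N\sum_{j=1}^N\delta_i\{e_j(\beta)-e_i(\beta)\}^+ ;
\end{equation}
see \citet{tsiatis}, \citet{ying} and \citet{jin}.

\citet{xyz} showed that stochastic gradient descent (SGD) on small batches turns (\ref{gehan}) into a root-$N$ consistent method that discards each batch after use. Related online and distributed methods exist for the Cox model \citep{tarkhan,bayle,zeng} and for censored quantile regression \citep{huang}. Such methods typically treat each batch as a sample from the model. For survival data this is a substantive assumption, because the outcome determines when a record becomes available. A death is reported when it occurs. A patient who silently stops attending is censored at the last visit, and this is known only when the database is closed. An analyst who cannot store the data cannot shuffle them either. We therefore ask how much memory one-pass estimation needs when the order is not random.

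The answer is that it needs a large part of the data set. We work over a class of laws that satisfy uniform versions of the conditions of \citet{xyz}, together with a bounded covariate density and a tail condition. Ignoring logarithmic factors, the results are as follows.
\begin{enumerate}
\item For fixed $p\ge3$ and $S\ge N^{4/5}$ bits, the minimax error for a coefficient, over all laws in the class and all arrival orders, is
\[
N^{-1/2}+S^{-1/2}N^{-2/(p+1)} .
\]
For $p\ge19$ the root-$N$ rate thus requires $N^{1-4/(p+1)}$ bits. This amount also suffices to lose no efficiency relative to $\wt\beta_N$. In random order, $O(\log N)$ bits give the root-$N$ rate.
\item In the real-time order described above, the root-$N$ rate requires at least $N^{1-6/p}$ bits for fixed $p\ge9$. If $p$ lies between $\log N$ and a power of $\log N$, the minimax error in that order is $S^{-1/2}$ for $S\le N$, and a random subsample attains it.
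\item With $\exp(\sqrt{\log N})$ covariates, the last conclusion holds up to factors $N^{o(1)}$ for exponential regression with a known baseline. The lower bound therefore applies to every model containing this one, including the Cox model.
\end{enumerate}
The lower bounds cover all one-pass algorithms, with no limit on computing time.

Gaps between random and adversarial order are classical for quantiles \citep{munro,guha}. The closest lower bounds that we know for regression are those of \citet{munteanu} for the logistic loss, \citet{andoni} for the hinge loss and \citet{lww} for $\ell_p$ losses. They concern the approximation or minimization of a given objective on a worst-case data set. They do not exclude estimating the parameter of a correct model through another criterion, as least squares does for a linear model. Here the records are independent and identically distributed, the model is correct, and any estimator is allowed. Our argument reduces estimation to a testing problem of the hide-and-seek type introduced by \citet{shamir}; earlier work on that problem is discussed in Section \ref{sec:hide}.

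Section 2 constructs the estimator and derives its limiting distribution. Section 3 gives the lower bounds and the minimax rates. Section 4 describes what remains open. Proofs are collected in the Appendix.

\section{Method}

A one-pass algorithm with $S$ bits has states $m_i=\Phi_i(m_{i-1},Z_{(i)})\in\{0,1\}^S$, where $Z_{(i)}$ is the $i$th record to arrive. It reports a function of $m_N$. All these maps may depend on $N$ and on a random seed. An \emph{arrival order} is a random permutation of the records that may depend on the data in any way; the seed is independent of the data and the order. Only the memory carried from one record to the next is counted.

\subsection{Estimation}

Let $P_N$ be the empirical measure. The gradient of (\ref{gehan}) is $\kappa_\beta(P_N,P_N)$, where
\[
\kappa_\beta(Z_1,Z_2)=\tfrac12(X_1-X_2)\big[\delta_1I\{e_1(\beta)\le e_2(\beta)\}-\delta_2I\{e_2(\beta)\le e_1(\beta)\}\big]
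\]
and a measure in place of an argument denotes integration. We replace $P_N$ by a random signed measure that can be accumulated in any order. The construction follows the multilevel Monte Carlo principle \citep{heinrich,giles}.

Suppose that $X\in[0,1]^p$, put $R=\lceil\log^2N\rceil$, and choose an integer $n$ with $N^{4/5}\le n\le N$. For $l\ge0$, divide $[-R,R]\times[0,1]^p$ into dyadic cubes of side $h_l=2^{-l}$. Let $\Pi_l$ be the Lebesgue $L^2$ projection onto the functions that, for each $\delta$ and on each cube, are polynomials of degree at most two in each coordinate. Put $\Pi_{-1}=0$ and $\Delta_l=\Pi_l-\Pi_{l-1}$. Let $J$ be the first level with $h_J\le N^{-1/(p+1)}$. A \emph{column} of level $l$ is the union of all cubes of that level lying over one cube of the covariate space. The algorithm stores three things.
\begin{enumerate}
\item[(a)] Before reading the data, it selects each column $Q$ of each level $l\le J$ independently with probability $\pi_l=\min(1,nh_l^{p+1})$. Let $\xi_{lQ}$ indicate selection. For each cube of a selected column and each $\delta$, it accumulates the sums of the $3^{p+1}$ monomials in $(Y,X)$ over the records in that cube.
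\item[(b)] It keeps each record independently with probability $n/N$, with indicators $\xi_i$.
\item[(c)] Independently, it keeps a simple random sample of $n$ records by reservoir sampling \citep{vitter}. Call its empirical measure $P_n^\dagger$.
\end{enumerate}
Records with $|Y|>R$ are ignored in (a) and (b). These two parts determine the signed measure
\begin{equation}\label{sketch}
\wt P\varphi=\sum_{l=0}^J\sum_Q\frac{\xi_{lQ}}{\pi_l}P_N(1_Q\Delta_l\varphi)+\frac1n\sum_{i=1}^N\xi_i(\varphi-\Pi_J\varphi)(Z_i).
\end{equation}
At the end of the stream, let $\beta^\dagger$ be the Gehan estimator of sample (c). Let $\wh H$ be the forward-difference Jacobian of $\beta\mapsto\kappa_\beta(P_n^\dagger,P_n^\dagger)$ at $\beta^\dagger$, with step $n^{-1/4}$. The estimator and its estimated covariance are
\[
\wh\beta=\beta^\dagger-\wh H^{-1}\kappa_{\beta^\dagger}(\wt P,\wt P),\qquad
\wh\Sigma=\wh H^{-1}P_n^\dagger\big[\{2\kappa_{\beta^\dagger}(\cdot,P_n^\dagger)\}^{\otimes2}\big]\wh H^{-T}.
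\]

\subsection{Limiting distribution}

Let $f$ be the density of $\epsilon$ and $g(\cdot|x)$ the density of $\log C$ given $X=x$. Let $H_0$ be the Hessian at $\beta_0$ of $L(\beta)=\E\,\delta_1\{e_2(\beta)-e_1(\beta)\}^+$. Put $\psi=2\kappa_{\beta_0}(\cdot,P)$ and $\Sigma=H_0^{-1}P(\psi^{\otimes2})H_0^{-1}$. For a fixed constant $B$, let $\cP$ be the class of laws in model (\ref{aft}) that satisfy the following conditions.
\begin{enumerate}
\item[(A1)] $X$ has a density on $[0,1]^p$ bounded by $B$, and $\|\beta_0\|_1\le1$.
\item[(A2)] $f$ is bounded by $B$ and is $B$-Lipschitz.
\item[(A3)] For every $x$, $g(\cdot|x)$ is bounded by $B$ and is $B$-Lipschitz.
\item[(A4)] The smallest eigenvalue of $H_0$ is at least $1/B$.
\item[(A5)] $P(|Y|>\log^2N)\le BN^{-2}$.
\end{enumerate}
No smoothness in $x$ is required. For a fixed law, (A5) holds for large $N$ if $\E e^{a|Y|}<\infty$ for some $a>0$.

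\begin{thm}\label{upper}
Fix $p\ge3$ and let $N^{4/5}\le n\le N$. The algorithm can be implemented with $O(n\log^4N)$ bits. Uniformly over $\cP$ and over arrival orders,
\[
\wh\beta-\wt\beta_N=O_p\big(n^{-1/2}N^{-2/(p+1)}\log^2N\big)+o_p(N^{-1/2}),
\]
$\wt\beta_N-\beta_0=-H_0^{-1}P_N\psi+o_p(N^{-1/2})$, and $\wh\Sigma-\Sigma=o_p(1)$.
\end{thm}

\noindent{\bf Remark 1.} Take $n=\lceil N^{a}\log^5N\rceil$ with $a=\max\{4/5,\,1-4/(p+1)\}$. Then $\sqrt N(\wh\beta-\wt\beta_N)\to0$ in probability, and for a fixed law $\sqrt N(\wh\beta-\beta_0)\Rightarrow N(0,\Sigma)$. The asymptotic efficiency relative to the full-data Gehan estimator is one, and $\wh\Sigma$ gives Wald intervals without resampling.

\medskip
For comparison we record two standard bounds that hold in every dimension.

\begin{prop}\label{bench}
There is a constant $C_B$, depending only on $B$, such that the following hold for all $p$ and all $P\in\cP$.
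\begin{enumerate}
\item[(i)] In random order, projected SGD on pairs uses $O(p\log(pN))$ bits and has mean squared error at most $C_Bp^4/N$.
\item[(ii)] In any order, a random subsample of $n\le N$ records uses $O(np\log(pN))$ bits and yields mean squared error at most $C_Bp^4/n$.
\end{enumerate}
\end{prop}

\section{Optimality}

\subsection{Lower bounds}

Simple arrival mechanisms suffice for the lower bounds. Each record is independently marked \emph{early} or \emph{late}, with a probability that is an unknown function of that record. The early records arrive first. The late records follow in random order. We consider two cases.
\begin{enumerate}
\item[(O1)] \emph{Delayed reporting.} The early records arrive in random order.
\item[(O2)] \emph{Real-time reporting.} Every failure is early, and the early records arrive in increasing order of $Y$.
\end{enumerate}
Order (O2) describes a cohort with a common starting date. The early censored records are announced withdrawals, and the late ones are those found when the database is closed.

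\begin{thm}\label{lower}
There are absolute constants $c,B_0,N_0>0$ such that the following holds for $B\ge B_0$, $N\ge N_0$, $p\ge3$ and $S\ge1$. In each case below, for every one-pass algorithm with $S$ bits there are a law in $\cP$ and an order of the stated type under which its estimate $\check\beta_1$ of the first coefficient satisfies
\[
\PP\left\{|\check\beta_1-\beta_{01}|\ge c\,(p\log N)^{-7}S^{-1/2}N^{-e}\right\}\ge\frac13 .
\]
\begin{enumerate}
\item[(i)] The order is of type (O1), $S\ge N^{2/(p+1)}$, and $e=2/(p+1)$.
\item[(ii)] The order is of type (O2), $S\ge N^{2/p}$, and $e=3/p$.
\item[(iii)] The order is of type (O2), $p\ge\log^4N$, and $e=7\log\log N/\log p$. In this case $T$ given $X$ can be taken exponential with rate $\exp(-X^T\beta_0)/16$.
\end{enumerate}
\end{thm}

The idea behind (i) is as follows. The hazard is the ratio of the failure density to the density of subjects at risk. A shift of size $\eta$ in the first coefficient changes this ratio by a factor whose smooth part is about $1+\eta x_1$. Suppose that the error hazard carries a ripple of frequency $\omega$ and amplitude $1/\omega$, as (A2) permits. The product of two ripples has a part that does not oscillate, so a second ripple of amplitude $\eta\omega$ can cancel the smooth part of the shift. The law of the data then changes only by an oscillation, of relative size about $\eta\omega^2$. There are about $\omega^{p+1}$ nearly orthogonal oscillations of this kind. We put the change in the early records, and everything that shows which oscillation matters in the late records. The algorithm must decide what to remember before it knows what to look for.

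\subsection{A streaming inequality}\label{sec:hide}

The next lemma makes the last step precise.

\begin{lem}\label{hide}
Let $N\ge N_0$, $n\le N$, $S\ge1$ and $0<\rho\le1$. For $i\le n$, let $Q_i$ be a probability measure and let $h_{i1},\dots,h_{iN}$ be functions with
\[
\int h_{ij}\,dQ_i=0,\qquad |h_{ij}|\le\rho,\qquad \int\Big(\sum_jw_jh_{ij}\Big)^2dQ_i\le\rho^2\|w\|^2\quad(w\in\mathbb R^N).
\]
A deterministic one-pass algorithm with $S$ bits reads $n$ independent inputs. Let $M_0$ be the law of its final state when the inputs have laws $Q_i$, and $M_j$ the law when they have laws $(1+h_{ij})Q_i$. If $S\rho^2\log^6N$ is smaller than an absolute constant, then
\[
\frac1N\sum_{j=1}^Nd_{\rm TV}(M_j,M_0)\le\frac1{10}.
\]
\end{lem}

\citet{shamir} treated independent coordinates, and \citet{dagan} treated families whose higher-order correlations are controlled. For noisy parities, \citet{gklr} obtained a memory bound proportional to $\rho^{-1}$, and a recent preprint \citep{lpn} announces the optimal bound. The exponent in Theorem \ref{lower}(i) needs the order $\rho^{-2}$ under a second-moment condition alone, with only as many alternatives as observations. We prove this version directly. Truncating likelihoods along a stream is an idea from \citet{raz} and \citet{grt}. We combine a dyadic form of it with the sampling argument used for restricted isometries by \citet{rv} and \citet{hr}.

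\subsection{Minimax rates}

Let $r(S)$ be the infimum of the numbers $r$ for which some one-pass algorithm with $S$ bits has $\PP(|\check\beta_1-\beta_{01}|\ge r)\le1/4$ for all laws in $\cP$ and all orders. Define $r_{\rm real}(S)$ in the same way with orders of type (O2) only. Write $\approx$ for equality up to powers of $\log N$, and let $B\ge B_0$.

\begin{cor}\label{rates}
\begin{enumerate}
\item[(i)] For fixed $p\ge3$ and $S\ge N^{4/5}\log^5N$,
\[
r(S)\approx N^{-1/2}+S^{-1/2}N^{-2/(p+1)} .
\]
For fixed $p\ge19$, the memory needed for $r(S)=O(N^{-1/2})$ is $\approx N^{1-4/(p+1)}$.
\item[(ii)] For fixed $p\ge9$, $r_{\rm real}(S)=O(N^{-1/2})$ requires $S\ge N^{1-6/p}/\log^{15}N$ for large $N$.
\item[(iii)] If $\log N\le p\le\log^DN$ for a fixed $D$, then $r_{\rm real}(S)\approx r(S)\approx S^{-1/2}$ for $1\le S\le N$.
\item[(iv)] If $p=\lceil\exp(\sqrt{\log N})\rceil$, both rates are $S^{-1/2}N^{o(1)}$ for $1\le S\le N$. This remains true if $\cP$ is restricted to the exponential regressions of Theorem \ref{lower}(iii).
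\end{enumerate}
\end{cor}

\section{Discussion}

The small memory of online rank regression depends on random order. Without it, the memory needed for uniform root-$N$ estimation over $\cP$ rises from $O(\log N)$ bits to a power of $N$ whose exponent tends to one as $p$ grows. No change of loss function, batch size or learning rate avoids this.

The lower bounds are minimax statements. The unfavorable laws depend on $N$ and on the algorithm, and their censoring depends on the covariates. Smaller summaries may be possible under a parametric model for censoring and reporting.

Several questions remain open. We have not found the exact memory exponent for $p<19$. For real-time reporting with fixed $p\ge19$, we know only that it lies between $1-6/p$ and $1-4/(p+1)$. Theorem \ref{upper} covers calendar order with staggered entry, but our lower bounds do not. They also do not cover algorithms that see a subject more than once.

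\appendix
\section{Appendix: proofs}

We write $\Lambda=\log N$. From now on $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Preliminaries}

In this subsection and the next, constants depend on $p$ and $B$ unless the dependence is displayed, and stochastic orders are uniform over $\cP$. Let $\ol F$ and $\ol G$ be the survival functions of $f$ and $g$. Given $X=x$, the subdensities of $Y$ for $\delta=1$ and $\delta=0$ are
\[
q_1(t|x)=f(t-x^T\beta_0)\ol G(t|x),\qquad q_0(t|x)=\ol F(t-x^T\beta_0)g(t|x).
\]
They are bounded and Lipschitz in $t$. The gradient $U(\beta)=\kappa_\beta(P,P)$ of $L$ vanishes at $\beta_0$, because $\E[\delta_1I\{e_1(\beta_0)\le e_2(\beta_0)\}|X_1,X_2]$ is symmetric in $X_1$ and $X_2$. The Hessian is
\begin{equation}\label{hess}
H(\beta)=\E\Big[(X_1-X_2)^{\otimes2}\int q_1(t+X_1^T\beta|X_1)\,(q_0+q_1)(t+X_2^T\beta|X_2)\,dt\Big],
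\end{equation}
which is $C_Bp^{3/2}$-Lipschitz in $\beta$.

Let $\psi_\beta=2\kappa_\beta(\cdot,P)$. Since $q_0$ and $q_1$ are bounded, $\|\psi_\beta-\psi_{\beta'}\|_\infty\le C\|\beta-\beta'\|$. Writing out the expectation gives
\begin{equation}\label{ridge}
\psi(t,\delta,x)=xA_\delta(t-x^T\beta_0)+B_\delta(t-x^T\beta_0),
\end{equation}
where $A_\delta$ and $B_\delta$ are bounded and have bounded Lipschitz derivatives.

The indicators in $\kappa_\beta$ are indicators of half-spaces, so the relevant function classes are bounded and of VC type. For the empirical measure $P_m$ of $m$ independent records, the maximal inequalities for empirical processes \citep[Theorem 2.14.1]{vw} and for degenerate $U$-processes \citep[Corollary 4]{sherman} give
\begin{equation}\label{vc}
\sup_{z,\beta}\|\kappa_\beta(z,P_m-P)\|=O_p(m^{-1/2}),\quad
\sup_\beta\|\kappa_\beta(P_m-P,P_m-P)\|=O_p(m^{-1}).
\end{equation}
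Thus $\kappa_\beta(P_m,P_m)=U(\beta)+(P_m-P)\psi_\beta+O_p(m^{-1})$. As $\psi_\beta$ is Lipschitz in $\beta$,
\begin{equation}\label{lin}
\kappa_\beta(P_m,P_m)=P_m\psi+H_0(\beta-\beta_0)+O(\|\beta-\beta_0\|^2)+o_p(m^{-1/2})
\end{equation}
uniformly on balls that shrink to $\beta_0$. Integrating (\ref{lin}) gives a local quadratic expansion of the convex objective. Hence \citep{hp} its minimizer is
\begin{equation}\label{batch}
\beta_0-H_0^{-1}P_m\psi+o_p(m^{-1/2}).
\end{equation}

\subsection{Proof of Theorem \ref{upper}}

\emph{Step 1: memory and rounding.} A column of level $l$ needs $O(R/h_l)$ counters, and there are $h_l^{-p}$ columns. The expected number of counters and stored records is therefore $O(n\Lambda^3)$. By Chebyshev's inequality the actual number is at most a constant multiple of $n\Lambda^3$ with probability tending to one. Otherwise the algorithm reports zero.

Round each coordinate down to a multiple of $2^{-\lceil3\log_2N\rceil}$. Each stored number then takes $O(\Lambda)$ bits. Rounding keeps a record in its cubes and changes $\psi$ and $\Pi_l\psi$ there by $O(N^{-2})$. By the relative VC inequality, every slab $\{|Y-X^T\beta-t|\le CN^{-3}\}$ contains $O_p(\Lambda)$ records, uniformly over slabs. So rounding changes $\kappa_\beta(z,P_m)$, for $m=n$ or $N$, by $O_p(\Lambda/m)=o_p(N^{-1/2})$, uniformly in $z$ and bounded $\beta$. These changes do not affect the bounds below, and we suppress them.

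By (A5), no record has $|Y|>R$ with probability $1-O(1/N)$, and we work on that event. In the moment calculations, functions are set to zero for $|Y|>R$.

\emph{Step 2: crude bounds.} Let $D=\wt P-P_N$. The sum in (\ref{sketch}) telescopes when all weights equal one, so
\[
D=\sum_\iota(\xi_\iota/\pi_\iota-1)\mu_\iota .
\]
Here $\iota$ runs over columns and records, and $\pi_\iota$ is the selection probability. The signed measure $\mu_\iota$ has total variation $\|\mu_\iota\|\le CP_N(Q)$ for a column $Q$ and $\|\mu_\iota\|\le C/N$ for a record. Put $\mathcal V=\sum_\iota(\pi_\iota^{-1}-1)\|\mu_\iota\|^2$. By (A1),
\[
\E\mathcal V\le C\sum_{l\le J}\frac{h_l^p+N^{-1}}{nh_l^{p+1}}+\frac Cn\le\frac{CN^{1/(p+1)}}n\le CN^{-11/20}.
\]
Condition on the data and on sample (c). The weights $\xi_\iota/\pi_\iota-1$ are independent and centered. For a bounded function $\varphi$ and a bounded kernel $\kappa$, it follows that
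\begin{equation}\label{crude}
\E(D\varphi)^2\le\mathcal V\|\varphi\|_\infty^2,\qquad \E|\kappa(D,D)|\le3\mathcal V\|\kappa\|_\infty .
\end{equation}
For the second bound, use the first moment of the diagonal terms and the second moment of the remaining terms.

\emph{Step 3: the linear term.} By (\ref{ridge}), $\|\psi-\Pi_l\psi\|_\infty\le Ch_l^2$. Integration along a column gains a further power of $h_l$:
\begin{equation}\label{gain}
\Big\|\int_{-R}^R(\psi-\Pi_l\psi)(t,\delta,x)\,q_\delta(t|x)\,dt\Big\|\le CRh_l^3\quad\text{for all }x.
\end{equation}
To see this, factor $\Pi_l=\Pi^t\Pi^x$ and write $1-\Pi_l=(1-\Pi^x)+(1-\Pi^t)\Pi^x$.

Fix $\bar x$, and let $q$ be the restriction of $q_\delta(\cdot|\bar x)$ to $[-R,R]$. Its total variation is at most $CR$. The function $y\mapsto\int A_\delta(t-y)q(t)\,dt$ has second derivative $\int A_\delta''(t)q(t+y)\,dt$, which is therefore $CR$-Lipschitz. The same holds for $B_\delta$. Thus $x\mapsto\int\psi(t,\delta,x)q(t)\,dt$ has $CR$-Lipschitz second derivatives, and $1-\Pi^x$ maps it to a function bounded by $CRh_l^3$. Evaluating at $x=\bar x$ bounds the first part.

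The second part, $(1-\Pi^t)\Pi^x\psi$, is $O(h_l^2)$ and integrates to zero on each dyadic time interval. On such an interval $q$ is within $Ch_l$ of a constant. This proves (\ref{gain}).

Consequently $\|P(1_Q\Delta_l\psi)\|\le CRh_l^3P(Q)$ for $l\ge1$, and
\[
\E\sum_Q\|P_N(1_Q\Delta_l\psi)\|^2\le C(R^2h_l^{p+6}+h_l^4/N).
\]
Only levels with $\pi_l<1$ contribute to $D$. For them, $h_l^5\le n^{-5/(p+1)}\le N^{-4/(p+1)}$. Also $h_l^{3-p}/N\le CN^{-4/(p+1)}$ for $l\le J$. Hence
\begin{equation}\label{fine}
\E\|D\psi\|^2\le C\sum_{l\le J:\,\pi_l<1}\Big(\frac{R^2h_l^5}n+\frac{h_l^{3-p}}{nN}\Big)+\frac{Ch_J^4}n\le\frac{C\Lambda^4N^{-4/(p+1)}}n .
\end{equation}

\emph{Step 4: conclusion.} Sample (c) consists of $n$ independent draws from $P$, whatever the order. By (\ref{vc})--(\ref{batch}), $\beta^\dagger-\beta_0=O_p(n^{-1/2})$ and $\wh H-H_0=O_p(n^{-1/4})$. Moreover, both $2\kappa_{\beta^\dagger}(\cdot,P_N)$ and $2\kappa_{\beta^\dagger}(\cdot,P_n^\dagger)$ are within $O_p(n^{-1/2})$ of $\psi$ in the supremum norm. This gives $\wh\Sigma-\Sigma=o_p(1)$. By (\ref{crude}) and (\ref{lin}),
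\begin{align*}
\kappa_{\beta^\dagger}(\wt P,\wt P)&=\kappa_{\beta^\dagger}(P_N,P_N)+D\psi+O_p\big(\sqrt{\mathcal V/n}+\mathcal V\big)\\
&=P_N\psi+H_0(\beta^\dagger-\beta_0)+D\psi+o_p(N^{-1/2}).
\end{align*}
Since $n^{-3/4}=o(N^{-1/2})$, we obtain $\wh\beta-\beta_0=-H_0^{-1}P_N\psi-\wh H^{-1}D\psi+o_p(N^{-1/2})$. The theorem follows from (\ref{batch}) and (\ref{fine}). \qed

\subsection{Proof of Proposition \ref{bench}}

By (A4) and (\ref{hess}), $H(\beta)\succeq I/(2B)$ within distance $c_Bp^{-3/2}$ of $\beta_0$, and $H(\beta)\succeq0$ everywhere. On the Euclidean unit ball this gives $(\beta-\beta_0)^TU(\beta)\ge\mu\|\beta-\beta_0\|^2$ with $\mu=c_B'p^{-3/2}$.

Run SGD on consecutive pairs with gradient $\kappa_\beta$, steps $1/(\mu i)$ and projection onto the ball. Round the iterate and the stored member of each pair to precision $(pN)^{-5}$. Because $Y$ has a bounded conditional density, rounding changes the expected gradient by at most $C_Bp^{3/2}(pN)^{-5}$. Since $\|\kappa_\beta\|^2\le p$, the mean squared errors satisfy $E_i\le(1-2/i)E_{i-1}+C_Bp^4/i^2$. Induction gives $E_i\le C_B'p^4/i$, which is (i). For (ii), shuffle a reservoir sample and apply the same argument. \qed

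\subsection{Proof of Lemma \ref{hide}}

From here on, constants are absolute. Let $Z_i$ be the inputs and $m_i$ the states. Expectations are taken under $\bigotimes Q_i$, and $\E_{i-1}$ conditions on $Z_1,\dots,Z_{i-1}$.

\emph{Step 1: clipped likelihood ratios.} Let $\theta=1/(20\lceil\log_2(N+1)\rceil)$, and let $d(i)$ be the number of ones in the binary expansion of $i$. Put $\ell_{0j}=1$ and
\[
\wt\ell_{ij}=\E[\ell_{i-1,j}\{1+h_{ij}(Z_i)\}\mid m_i],\qquad \ell_{ij}=\min\{\wt\ell_{ij},\,1+d(i)\theta\}.
\]
The likelihood ratio of $m_i$ under alternative $j$ obeys the same recursion without the minimum. It is therefore at least $\ell_{ij}$. Since $\ell_{nj}\le1+1/20$,
\begin{equation}\label{tv}
d_{\rm TV}(M_j,M_0)\le\frac1{20}+1-\E\ell_{nj}=\frac1{20}+\sum_{i\le n}\E(\wt\ell_{ij}-\ell_{ij}).
\end{equation}
Let $\varphi_r\in[-1,1]^N$ have coordinates $\ell_{r-1,j}h_{rj}(Z_r)/(2\rho)$. Then $\E_{r-1}\varphi_r=0$ and $\E_{r-1}\langle w,\varphi_r\rangle^2\le\|w\|^2$.

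Fix $i$, and obtain $i'$ from $i$ by deleting its lowest binary one. Put
\[
I=(i',i],\qquad \Xi=2\rho\sum_{r\in I}\varphi_r,\qquad G=\E[\Xi\mid m_i].
\]
For $r\le i$, the state $m_i$ is independent of $Z_1,\dots,Z_r$ given $m_r$. Hence $\E[\wt\ell_{rj}|m_i]=\E[\ell_{r-1,j}+2\rho\varphi_{rj}|m_i]$. Summing over $r\in I$ and using $\ell_{rj}\le\wt\ell_{rj}$ gives
\[
\wt\ell_{ij}\le\E[\ell_{i'j}\mid m_i]+G_j\le1+\{d(i)-1\}\theta+G_j .
\]
Let $\mathcal U=\{j:G_j>\theta\}$, which is a function of $m_i$. Then
\begin{equation}\label{gam}
\sum_j\E(\wt\ell_{ij}-\ell_{ij})\le\Gamma_i:=\E\sum_{j\in\mathcal U}G_j=\E\sum_{j\in\mathcal U}\Xi_j,\qquad \theta\,\E|\mathcal U|\le\Gamma_i .
\end{equation}

\emph{Step 2: quadratic variation.} We claim that, with probability at least $1-N^{-4}$, every probability vector $\mu$ on $\{1,\dots,N\}$ satisfies
\begin{equation}\label{rip}
\sum_{r\in I}\langle\mu,\varphi_r\rangle^2\le C\Lambda\,(|I|\,\|\mu\|^2+\Lambda^2).
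\end{equation}
For $w\in\mathbb R^N$ define
\[
K(w,a)=\sum_{r\in I}1\{|\langle w,\varphi_r\rangle|>a\},\qquad \ol K(w,a)=\sum_{r\in I}\PP_{r-1}\{|\langle w,\varphi_r\rangle|>a\}.
\]
For fixed $w$ and $a$, successive conditioning gives $\E\exp(K-2\ol K)\le1$. For each dyadic $a\in[N^{-1/2}/2,1]$, let $k=\lceil64\Lambda/a^2\rceil$. There are at most $N^k$ empirical distributions $\wh\mu$ of $k$ indices. By a union bound, with probability at least $1-N^{-4}$,
\[
K(\wh\mu,3a/4)\le2\ol K(\wh\mu,3a/4)+(k+5)\Lambda\quad\text{for all such $a$ and }\wh\mu .
\]
Fix an outcome in this event, a vector $\mu$ and a value of $a$. Draw the $k$ indices independently from $\mu$. Hoeffding's inequality gives $\PP(|\langle\wh\mu-\mu,y\rangle|>a/4)\le1/N$ for each $y\in[-1,1]^N$. By Fubini's theorem, some draw has $K(\wh\mu-\mu,a/4)+\ol K(\wh\mu-\mu,a/4)\le2$. Using that draw and Chebyshev's inequality,
\[
K(\mu,a)\le2\ol K(\mu,a/2)+(k+5)\Lambda+6\le C(|I|\,\|\mu\|^2+\Lambda^2)/a^2 .
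\]
Multiply by $4a^2$ and sum over the $O(\Lambda)$ values of $a$. The terms with $|\langle\mu,\varphi_r\rangle|\le N^{-1/2}$ contribute at most one. This proves (\ref{rip}).

\emph{Step 3: the memory bound.} For real $y$, $e^{y-y^2/2}\le1+y+y^2/2$. Hence, as in \citet{bt}, for every fixed $w$,
\[
\E\exp\Big[\langle w,\Xi\rangle-2\rho^2\sum_{r\in I}\{\langle w,\varphi_r\rangle^2+\E_{r-1}\langle w,\varphi_r\rangle^2\}\Big]\le1 .
\]
Put $S'=S+4\Lambda$. Apply this with $w=(4S'/\theta)\mu$, where $\mu$ is uniform on one of the at most $2^S$ nonempty values of $\mathcal U$. With probability at least $1-N^{-4}$, all these exponents are at most $S'$. Together with (\ref{rip}), this shows that outside an event of probability $2N^{-4}$,
\[
\sum_{j\in\mathcal U}\Xi_j\le\frac\theta4|\mathcal U|+\frac{CS'\rho^2\Lambda}\theta\big(|I|+\Lambda^2|\mathcal U|\big)\le\frac\theta2|\mathcal U|+\frac{CS'\rho^2\Lambda}\theta|I| .
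\]
The last inequality uses the smallness of $S\rho^2\Lambda^6$. On the exceptional event the left side is at most $2N^2$. Taking expectations and using (\ref{gam}),
\[
\Gamma_i\le CS'\rho^2\Lambda^2(i-i')+8N^{-2}.
\]
Finally, $\sum_{i\le n}(i-i')\le CN\Lambda$. The average of (\ref{tv}) over $j$ is thus at most $1/20+CS'\rho^2\Lambda^3+8N^{-2}\le1/10$. \qed

\subsection{Proof of Theorem \ref{lower}}

Put $\tau=2\Lambda$ and $\rho=c_*/(p\sqrt S\Lambda^3)$, where $c_*$ is a small absolute constant chosen last. The constants $C$ do not depend on $c_*$. Define
\[
\sigma(t)=\tfrac1{12}\min(|t|,t^{-2})1\{t<0\},\qquad s(t)=\int_t^\infty\sigma .
\]
On the window $[-\tau-1,0)$ we have $s\le1/8$, $e^ts\le\sigma$ and $s\le C\tau^2\sigma$.

We say that a family $(\varphi_j)_{j\le N}$ of functions of $(t,x)$, taken to be zero outside the window, has \emph{size} $y$ if $|\varphi_j|\le y$ and
\[
\int\Big|\sum_jw_j\varphi_j\Big|^2\le y^2\|w\|^2\qquad(w\in\mathbb C^N).
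\]
In case (i) the integral is over $[m,m+1]\times[0,1]^p$, for each integer $m$. In cases (ii) and (iii) it is over $x\in[0,1]^p$, for each fixed $t$. The measure is Lebesgue measure.

For $j\le N$ and $b\in\{0,1\}$ we shall construct functions $u_j^b(t,x)$ and $v_j^b(t,x)$. They modulate the density of failures and the density of subjects at risk. Write $\dot u_j=u_j^1-u_j^0$, $\dot v_j=v_j^1-v_j^0$, and
\[
\zeta_j=\dot v_j-\frac s\sigma\,\partial_t\dot v_j-\frac{e^ts}{16\sigma}\,\dot u_j,\qquad \bar\zeta_j(t)=\int\zeta_j(t,x)\,dx .
\]
The functions will have the following properties on the window, for a number $\eta>0$.
\begin{enumerate}
\item[(C1)] $1/2\le u_j^b,v_j^b\le2$, \ $|\partial_tv_j^b|\le Cc_*\tau^{-2}$, \ and $|\partial_tu_j^b|+|\partial_t^2v_j^b|\le C$.
\item[(C2)] $e^tu_j^b/(16v_j^b)=\lambda_j(t-x^T\beta_j^b)$. Here $\|\beta_j^b\|_1\le1/4$, the first coordinates of $\beta_j^0$ and $\beta_j^1$ differ by $\eta$, and $ce^y\le\lambda_j(y)\le Ce^y$ and $|\lambda_j'(y)|\le Ce^y$ for all real $y$.
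\item[(C3)] The families $(\dot u_j)$ and $(\zeta_j)$ have size $C\rho$. Also $\int\dot u_j\,dx=0$ and $|\bar\zeta_j|\le C\rho N^{-1/2}$ for every $t$.
\end{enumerate}
Steps 1 and 2 show that (C1)--(C3) force an error of at least $\eta/2$ with probability at least $1/3$. Steps 3 and 4 construct the functions.

\emph{Step 1: the laws.} We drop $j$ and $b$ for the moment. Let $\chi$ be zero below $-\tau-1$, one above $-\tau$, and linear in between. Let $\varpi$ be the triangular density on $[-\tau-3,-\tau-1]$. Define subdensities for failures and censored records by
\[
a_1=\tfrac1{16}e^tsu\,1\{t\ge-\tau\},\qquad a_0=\chi\,\big\{\sigma v-s\,\partial_tv-\tfrac1{16}e^tsu\big\}+\nu\varpi(t),
\]
where $\nu$ makes the total mass one. By (C1), the expression in braces lies between $\sigma/4$ and $3\sigma$. Since $\int\sigma=1/8$, we have $1/2\le\nu\le1$.

Let $\ol F_*(t|x)$ be the survival function with hazard $\lambda(t-x^T\beta)1\{t\ge-\tau\}$. Take the covariate density and the censoring density to be
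\[
f_X(x)=\int\frac{a_0(t,x)}{\ol F_*(t|x)}\,dt,\qquad g(t|x)=\frac{a_0(t,x)}{f_X(x)\ol F_*(t|x)} .
\]
For $t\ge-\tau$, (C2) gives $a_0=-\partial_t(sv)-\lambda sv$, and hence $\int_t^\infty a_0/\ol F_*=sv/\ol F_*$. So if $\log T$ has survival function $\ol F_*$, the record has exactly the subdensities $a_1$ and $a_0$. In particular $\int f_X=1$.

Let $P_j^b$ have these covariate and censoring densities, coefficient $\beta_j^b$, and error hazard $\lambda_j$ on the whole line. It follows model (\ref{aft}). It differs from $(a_1,a_0)$ by at most $\PP(\log T<-\tau)\le CN^{-2}$ in total variation.

We check that $P_j^b\in\cP$. On $t\le0$, $\ol F_*$ is Lipschitz and bounded away from zero. By (C1), $a_0$ is bounded and Lipschitz in $t$ on the whole line. Thus $1/2\le f_X\le C$, and (A1) and (A3) hold. Condition (A2) follows from (C2). Condition (A5) holds because $|Y|\le\tau+3$ except with probability $CN^{-2}$. Finally, $q_1(t|x)\ge c$ on $[-3,-1]$ and $|x^T\beta|\le1/4$. The integral in (\ref{hess}) is therefore at least $c$, and $f_X\ge1/2$ gives (A4).

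\emph{Step 2: the order.} At a cost of $C/N$ in total variation we may draw the sample from $(a_1,a_0)$. Let $\bar u=1/2$ in case (i). In the other cases we shall have $u_j^0=1$, and we let $\bar u=1$. Mark records so that early failures and early censored records have subdensities
\begin{equation}\label{early}
\tfrac1{16}e^ts\,(\bar u+b\dot u_j)1\{t\ge-\tau\},\qquad \chi\sigma\{\tfrac18+b(\zeta_j-\bar\zeta_j)\}.
\end{equation}
These are nonnegative and at most $a_1$ and $a_0$, respectively. Under $P_j^b$, failures before $-\tau$ are also marked early. In cases (ii) and (iii), every failure is then early.

The joint law of the mark and, for an early record, of $(Y,\delta)$ does not depend on $(j,b)$. When $b=0$, the covariate of an early record is uniform and independent of $(Y,\delta)$. When $b=1$, its conditional density is $1+h_j$, where $h_j=\dot u_j/\bar u$ for failures and $h_j=8(\zeta_j-\bar\zeta_j)$ for censored records. Both families have size $C\rho$, because centering in $x$ is an orthogonal projection.

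Condition on the seed and on the number of early records. In case (i), these records are independent and identically distributed. Their density for $b=0$ is at most $C/(1+m^2)$ on $[m,m+1]\times[0,1]^p$, so the hypotheses of Lemma \ref{hide} hold with $C\rho$ in place of $\rho$. In cases (ii) and (iii), condition also on the sorted early values $(Y_i,\delta_i)$. The covariates are then independent, and the lemma applies with $Q_i$ uniform and $h_{ij}=h_j(Y_i,\delta_i,\cdot)$. Averaging over the conditioning variables, we find an index $j$ with the following property: the joint laws of those variables and of the state after the early records, for $b=0$ and $b=1$, are within $1/10$ in total variation.

Given their number, the late records are independent of all this. Their failure subdensity does not depend on $b$. Their censoring subdensity is at least $\chi\sigma/8+\varpi/2$ for $b=0$, and for $b=1$ it changes by
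\[
\chi\sigma\bar\zeta_j-\varpi\int\chi\sigma\bar\zeta_j\,dt .
\]
By (C3), the likelihood ratio of one late record is $1+O(\rho N^{-1/2})$. The laws of at most $N$ late records are therefore within $C\rho$ in total variation.

The two laws of the output are thus within $1/10+C\rho+C/N\le1/3$. The first coefficients differ by $\eta$. Under one of the two laws, the error is at least $\eta/2$ with probability at least $1/3$.

\emph{Step 3: cases (i) and (ii).} Let $K=\lceil N^{1/(p+1)}\rceil$ in case (i) and $K=\lceil N^{1/p}\rceil$ in case (ii). Choose $N$ distinct indices $j=(k_0,k)$ with
\[
k\in\{K+1,\dots,2K\}^p,\qquad k_0\in\{16pK+1,\dots,16pK+K\},
\]
using a single value of $k_0$ in case (ii). Put $\gamma_j=k/k_0$ and $\omega_j=2\pi k_0$. The coordinates of $\gamma_j$ lie in $[0,1/(8p)]$, and $\omega_j\le\Omega:=34\pi pK$. The assumed lower bound on $S$ gives $K\le2\sqrt S$, so $\rho\Omega\le1$. Set
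\[
A=\frac1\Omega\ \text{ in case (i)},\qquad A=\frac{c_*}{\tau^2\Omega^2}\ \text{ in case (ii)},\qquad \eta=\frac{\rho A}{\tau^2\Omega}.
\]
Then $\eta\ge cp^{-3}\Lambda^{-5}S^{-1/2}N^{-2/(p+1)}$ in case (i) and $\eta\ge cp^{-4}\Lambda^{-7}S^{-1/2}N^{-3/p}$ in case (ii), as the theorem requires.

For $0\le b\le1$, obtain $\beta_j^b$ from $\gamma_j$ by subtracting $b\eta$ from the first coordinate in case (i), and by adding $b\eta$ in case (ii). Define
\begin{gather*}
\phi_j^b=\omega_j(t-x^T\beta_j^b),\qquad \alpha=2(e^{-\eta x_1}-1)/A,\\
V_j^b=1+b\alpha\cos\phi_j^b,\qquad W_j^b=e^{b\eta x_1}(1+A\cos\phi_j^b)V_j^b .
\end{gather*}
Take
\begin{align*}
u&=W,& v&=e^{x^T\gamma_j}V,& \lambda_j(y)&=\tfrac1{16}e^y(1+A\cos\omega_jy)&&\text{in case (i)},\\
u&=V,& v&=e^{x^T\gamma_j}W,& \lambda_j(y)&=\tfrac1{16}e^y/(1+A\cos\omega_jy)&&\text{in case (ii)}.
\end{align*}
Property (C2) follows by substitution. Property (C1) follows from $|\alpha|\le2\rho/(\tau^2\Omega)$, $\rho\Omega\le1$ and the choice of $A$.

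The function $\alpha$ was chosen so that $e^{\eta x_1}(1+A\alpha/2)=1$. The terms that do not oscillate therefore cancel:
\begin{align*}
V_j^1-V_j^0&=\alpha\cos\phi_j^1,\\
W_j^1-W_j^0&=\{e^{\eta x_1}(A+\alpha)-A\}\cos\phi_j^1+A\int_0^1\partial_b\cos\phi_j^b\,db+\tfrac12e^{\eta x_1}A\alpha\cos2\phi_j^1 .
\end{align*}
Since $A\Omega\le1$ and $\Omega\eta\le1$, each of $\dot u_j$ and $\dot v_j$ is a sum of boundedly many terms, or averages over $b$ of terms, of the form
\begin{equation}\label{mode}
z_j\,y(x_1)\exp(x^T\vartheta_j)\exp(\mathrm{i}l\phi_j^0),\qquad l\in\{\pm1,\pm2\}.
\end{equation}
Here $z_j$ is a scalar with $|z_j|\le1$. The function $y$ does not depend on $j$, and $|y|\le C\eta/A$. The vectors $\vartheta_j\in\mathbb C^p$ satisfy $\sum_r\max_j|\vartheta_{jr}|\le3$. For $r\ge2$, $\vartheta_{jr}$ is zero in $\dot u_j$ and is $\gamma_{jr}$ in $\dot v_j$.

For each $l$, the functions $\exp(\mathrm{i}l\phi_j^0)=\exp\{2\pi\mathrm{i}l(k_0t-k^Tx)\}$ are orthonormal, so they have size one. Multiplying a family by a common bounded function, or its members by bounded scalars, multiplies its size by at most the bound. Expanding $\exp(x^T\vartheta_j)$ in monomials then shows that this factor multiplies the size by at most $e^3$. Hence $(\dot u_j)$ and $(\dot v_j)$ have size $C\eta/A$, and $(\partial_t\dot v_j)$ has size $C\Omega\eta/A$. It follows that $(\zeta_j)$ has size $C\tau^2\Omega\eta/A=C\rho$.

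Integrating (\ref{mode}) over $x_r$, for $r\ge2$, produces the factor $(e^{\vartheta_{jr}}-1)/(\vartheta_{jr}-2\pi\mathrm{i}lk_r)$. It vanishes for $\dot u_j$ and has modulus at most $1/K$ for $\dot v_j$. Thus $|\bar\zeta_j|\le C\rho K^{-(p-1)}\le C\rho N^{-1/2}$, since $p\ge3$. This proves (C3).

\emph{Step 4: case (iii).} Choose a prime $q\in[\sqrt p/2,\sqrt p]$, and put $d=\lfloor\Lambda/\log q\rfloor$ and $k=2d+1$. For large $N$ we have $k<q$, and so $kq\le p-1$. Consider the graphs of the polynomials of degree at most $d$ over $\mathbb F_q$, restricted to $k$ points \citep{nw}. There are $q^{d+1}>N$ of them. They give $N$ subsets $E_j$ of $\{2,\dots,p\}$, each of size $k$, any two of which share at most $d$ elements.

Let $\gamma_j$ equal $1/(8k)$ on $E_j$ and zero elsewhere. Obtain $\beta_j^b$ by setting its first coordinate to $b\eta$. Let $\bar y$ be the mean of the density proportional to $e^{y/(8k)}$ on $[0,1]$, so that $\bar y-1/2\ge c/k$. The function $w(y)=(\bar y-y)/(\bar y-1/2)$ satisfies
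\[
\int_0^1w(y)\,dy=1,\qquad\int_0^1w(y)e^{y/(8k)}dy=0,\qquad|w|\le Ck .
\]
Let ${\rm Maj}$ be the multilinear polynomial that agrees with the majority function on $\{0,1\}^k$. Put $F_j(x)={\rm Maj}(w(x_r):r\in E_j)$. Then $|F_j|\le(C_1k)^k$ for an absolute constant $C_1\ge1$. Take $\eta=\rho(C_1k)^{-k}$, $\lambda_j(y)=e^y/16$, and
\[
u_j^b=1+b(1-e^{-\eta x_1})(F_j-1),\qquad v_j^b=e^{x^T\beta_j^b}u_j^b=e^{x^T\gamma_j}\{1+b(e^{\eta x_1}-1)F_j\}.
\]
These functions do not depend on $t$, and (C1) and (C2) hold.

If any $d+1$ arguments of ${\rm Maj}$ are set to one, it becomes identically one. If they are set to zero, it becomes identically zero. By multilinearity, both $F_j-1$ and $e^{x^T\gamma_j}F_j$ therefore integrate to zero over any $d+1$ coordinates in $E_j$. For $j'\ne j$, the set $E_j\setminus E_{j'}$ contains $d+1$ coordinates. So each of $(\dot u_j)$ and $(\dot v_j)$ is an orthogonal family of mean-zero functions bounded by $C\rho$. This proves (C3).

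Finally, $d\le3\Lambda/\log p$ and $k\le3\Lambda$. For large $N$ this gives $(C_1k)^k\le C\Lambda N^{7\log\Lambda/\log p}$, so $\eta$ is as large as required. \qed

\subsection{Proof of Corollary \ref{rates}}

For (i), the upper bound is Theorem \ref{upper} with $n$ of order $\min(N,S/\Lambda^4)$. The lower bound by the second term is Theorem \ref{lower}(i). For the first term, use Step 1 above with $u=1$ and $v=e^{x^T\beta}$. The choices $\beta=0$ and $\beta=(cN^{-1/2},0,\dots,0)^T$ give subdensities whose ratio is $1+O(cN^{-1/2})$. For small $c$, the laws of the full samples are within $1/3$ in total variation.

The memory requirements in (i) and (ii) follow from Remark 1, Theorem \ref{lower} and the monotonicity of the minimax error in $S$. For (iii) and (iv), combine Theorem \ref{lower}(ii) and (iii) with Proposition \ref{bench}(ii), noting that $N^{1/p}$ is bounded when $p\ge\log N$. If $S$ is too small to hold a pair of records, the estimate zero gives the upper bound. \qed

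\end{document}
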